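\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{innerass}{Assumption}
\newenvironment{Asmpt}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\newtheorem{defi}[teo]{Definition}
\newtheorem{exa}[teo]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}

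\title{Optimal switching of marked point processes with unbounded intensities: existence and an exact uniqueness criterion for the system of reflected BSDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite horizon switching problem in which each of finitely many modes prescribes the compensator of a marked point process. Foresta solved the associated system of reflected BSDE when these compensators have bounded densities with respect to a continuous reference compensator with an exponential moment. We remove the boundedness, the continuity and the exponential moment. Our switching costs are non-negative, c\`adl\`ag and have no free loop.

If the expected absolute reward from each starting time is bounded over strategies, the value function solves the system. For bounded rewards, the bounded solution is unique if and only if the density process of every strategy of finite expected cost is a true martingale. Otherwise there are uncountably many bounded solutions. When the costs are bounded away from zero, only the constant strategies need to be tested. When the constant strategies pass this test, and the compensator and the costs are continuous, the same condition is necessary and sufficient for optimal strategies to exist for all bounded rewards with continuous running part. We also give a criterion for unbounded rewards and a series test for birth processes.
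\end{abstract}

\section{Introduction}

In an optimal switching problem a controller runs a system in one of $m$ modes, collects a reward that depends on the mode, and pays for every change of mode. Such problems arise in the valuation of real options. In non-Markovian models they are treated through systems of reflected backward stochastic differential equations (BSDE).

We consider the version introduced by Foresta \cite{F}, in which the mode acts on the law of a marked point process $p$. Under a reference probability $\PP$ the process is non-explosive, has compensator $\nu(dt\,de)=\phi_t(de)dA_t$, and is independent of a Brownian motion $W$. In mode $i$ the compensator is $\nu^i=\rho^i\nu$, the terminal reward is $\xi^i$, and the running reward is $dF^i$, for instance $f^idA+g^idt$. A strategy $\ba=(\theta_n,\alpha_n)$ with current mode $a_s$ defines a Girsanov density $L^\ba$. If $L^\ba$ is a martingale, it defines a probability $\PP^\ba$, and the gain from time $t$ on is
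\[
\E^\ba\Big[\xi^{a_T}+\int_t^TdF^{a_s}_s-\sum_{n\ge1}C_{\theta_n}(\alpha_{n-1},\alpha_n)\ind_{\{\theta_n<T\}}\,\Big|\,\cF_t\Big].
\]
The associated system is, for $i=1,\dots,m$,
\begin{equation}\label{system}
\begin{cases}
Y^i_t=\xi^i+F^i_T-F^i_t-\int_t^T\!\int_EU^i_s(e)\,(p-\nu^i)(ds\,de)\\
\qquad\quad-\int_t^TZ^i_s\,dW_s+K^i_T-K^i_t,\\[2pt]
Y^i_t\ge S^i_t:=\max_{j\ne i}\big(Y^j_t-C_t(i,j)\big),\\[2pt]
\int_0^T(Y^i_{t-}-S^i_{t-})\,dK^i_t=0 .
\end{cases}
\end{equation}

In a Brownian filtration, the BSDE approach to switching was developed in \cite{HJ,DHP,HZ,HT}. L\'evy noise is treated in \cite{HZhao} and c\`adl\`ag costs in \cite{HJO}. Klimsiak \cite{K} and Topolewski \cite{To} allow a general filtration and $L^1$ data. Their generators may be nonlinear in $Y$, a case we do not treat, but do not involve the martingale part, so the mode cannot change the law of the noise. For a single reflected equation, discontinuous compensators are covered by the weighted $L^2$ theory of \cite{PR}, and convex or concave generators with point process noise by \cite{LGX}.

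The closest result is that of \cite{F}, which builds on \cite{CF}. It gives existence, uniqueness and an optimal strategy for weighted $L^2$ rewards and continuous costs with a strict triangle inequality, provided that
\begin{equation}\label{old}
A\text{ is continuous},\quad 0\le\rho^i\le M,\quad \E[e^{\eta A_T}]<\infty\text{ for some }\eta>3+M^4 .
\end{equation}
We know of no later result that removes \eqref{old} for the system \eqref{system}.

Without \eqref{old} a new phenomenon appears. Even if each mode is non-explosive, the controller may be able to produce an explosion by switching, and then $L^\ba$ is a strict local martingale. We show that what matters is whether this can be done \emph{at finite cost}. Call a strategy conservative if $L^\ba$ is a martingale, and consider the condition
\begin{itemize}
\item[(N)] every strategy of finite expected cost, from any stopping time and any mode, is conservative.
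\end{itemize}
We assume only that the $\nu^i$ are almost surely finite and have atoms compatible with those of $\nu$, and that the costs are non-negative, c\`adl\`ag and have no free loop. These are Assumptions (K) and (C) below. Our results are the following.
\begin{enumerate}
\item If the expected absolute reward from each starting time is bounded over strategies, the value function solves \eqref{system} (Theorem \ref{exist}).
\item Under (N), the value function is the only bounded solution when the rewards are bounded. This extends, in a corresponding class of solutions, to rewards with a moment of some order $r>1$ bounded over strategies. If (N) fails, there are uncountably many bounded solutions for \emph{every} choice of bounded rewards (Theorem \ref{mart}).
\item If the costs are bounded below by a positive constant, (N) holds exactly when the constant strategies are conservative (Corollary \ref{modes}). Other strategies may still explode.
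\item Suppose that $A$ and the costs are continuous and the constant strategies are conservative. Then (N) holds exactly when optimal strategies exist for all bounded rewards with continuous $F^i$ (Theorem \ref{attain}).
\end{enumerate}
The second result comes from Theorem \ref{verif}, which characterizes uniqueness in every class of solutions dominated by a common supermartingale of the modes. Remark \ref{compare} recovers the existence, uniqueness and verification statements of \cite{F}. Example \ref{alternate} shows that uniqueness of bounded solutions can fail if the bound on $\rho^i$ is simply dropped from \eqref{old}.

For uncontrolled processes, the link between loss of mass and non-uniqueness is classical: see Reuter \cite{R} for Markov chains, \cite{BX} for Cauchy problems and Xing \cite{X} for BSDE. Our Picard scheme and the arguments excluding free loops follow \cite{DHP,HZ,F}. We replace weighted estimates by a localization that is uniform over strategies, and we join the local solutions by dynamic programming.

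Section \ref{sec:frame} sets up the problem. Section \ref{sec:exist} constructs solutions, and Section \ref{sec:verif} proves the verification theorem and the general uniqueness criterion. Section \ref{sec:mart} treats condition (N) and the examples. Auxiliary results are proved in the appendices.

\section{Framework and objectives}\label{sec:frame}

Fix $T>0$ and $\cJ=\{1,\dots,m\}$ with $m\ge2$. On $(\Omega,\cF,\PP)$ let $W$ be a $d$-dimensional Brownian motion and $p$ an independent non-explosive marked point process with marks in a Borel space $E$. Their completed filtration $(\cF_t)$ satisfies the usual conditions, and $\cF_0$ is trivial. The compensator of $p$ is $\nu=\phi_t(de)dA_t$, where $\phi$ is a probability kernel and $A$ may jump. Every local martingale is the sum of a constant and of stochastic integrals with respect to $W$ and $p-\nu$; see \cite{J,DT}. We refer to \cite{JS} for stochastic calculus.

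We write $U*\mu_t=\int_{(0,t]\times E}U\,d\mu$. The set of stopping times with values in $[0,T]$ is $\cT$. We denote by $\E_\sigma$ the conditional expectation given $\cF_\sigma$, extended to variables that are non-negative or conditionally integrable. Drifts, compensators and running rewards are c\`adl\`ag and null at zero, and $\Var B$ is the total variation process of $B$. Monotonicity is meant in the wide sense, and $0\cdot\infty=0$. All almost sure statements refer to $\PP$.

Each mode has a predictable field $\rho^i\ge0$. Put $\nu^i=\rho^i\nu$ and $A^i=\rho^i*\nu$.

\begin{Asmpt}{(K)}
For each $i$, almost surely, $A^i_T<\infty$, $\Delta A^i\le1$, and $\Delta A^i=1$ wherever $\Delta A=1$.
\end{Asmpt}

\begin{Asmpt}{(C)}
The costs $C(i,j)$, $i\ne j$, are non-negative, adapted and c\`adl\`ag. For every cycle $i_0\ne i_1\ne\dots\ne i_k=i_0$,
\[
\inf_{t\le T}\sum_{l=1}^kC_t(i_{l-1},i_l)>0\quad\text{a.s.}
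\]
\end{Asmpt}

These two assumptions are in force throughout. \emph{Rewards} consist of predictable finite variation processes $F^i$ and $\cF_T$-measurable variables $\xi^i$ such that $\xi^i\ge\xi^j-C_T(i,j)$ for $i\ne j$.

With the convention $0/0=0$, define the finite variation local martingale
\[
N^i=\Big(\rho^i-1+\frac{\Delta A^i-\Delta A}{1-\Delta A}\Big)*(p-\nu).
\]
Then $1+\Delta N^i_t$ equals $\rho^i_t(e)$ if $p$ has a point at $(t,e)$, and $(1-\Delta A^i_t)/(1-\Delta A_t)$ if it has no point at time $t$. For $\sigma\in\cT$ let $L^i_{\sigma,\cdot}$ be the stochastic exponential of $N^i-N^i_{\cdot\wedge\sigma}$. It is a non-negative local martingale, it may vanish, and $L^i_{\sigma,\tau}L^i_{\tau,\theta}=L^i_{\sigma,\theta}$ for $\sigma\le\tau\le\theta$.

\begin{defi}
A strategy $\ba\in\cA^i_\sigma$ is a sequence $(\theta_n,\alpha_n)_{n\ge0}$ with $(\theta_0,\alpha_0)=(\sigma,i)$. The $\theta_n\in\cT$ increase and are almost surely equal to $T$ for large $n$. Each $\alpha_n$ is $\cF_{\theta_n}$-measurable with values in $\cJ$, and $\alpha_n\ne\alpha_{n-1}$ on $\{\theta_n<T\}$. The current mode is $a_\sigma=i$ and $a_t=\alpha_n$ on $(\theta_n,\theta_{n+1}]$.
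\end{defi}

For a family $(B^j)$ write $dB^\ba=\sum_j\ind_{(\sigma,T]}\ind_{\{a=j\}}dB^j$. Let $L^\ba$ be the stochastic exponential of $N^\ba$; we write $L$ when $\ba$ is clear. The strategy is \emph{conservative} if $\E_\sigma[L_T]=1$. In that case $\PP^\ba=L_T\PP$ is a probability under which $p$ has compensator $\rho^a\nu$ after $\sigma$. Mode $i$ is \emph{conservative} if $\E_\sigma[L^i_{\sigma,T}]=1$ for all $\sigma\in\cT$. When $\Delta N^i>-1$ this just says that $\E[L^i_{0,T}]=1$.

The expected cost of the switches made before $\tau$ is
\[
D_\tau(\ba)=\E_\sigma\Big[\sum_{n\ge1,\ \theta_n<\tau}L_{\theta_n}C_{\theta_n}(\alpha_{n-1},\alpha_n)\Big].
\]
We put $D=D_T$ and say that $\ba$ has \emph{finite cost} if $D(\ba)<\infty$ a.s. The gain and the value function are
\[
J(\ba)=\E_\sigma\Big[L_T\xi^{a_T}+\int_\sigma^TL_-\,dF^\ba\Big]-D(\ba),\qquad v(\sigma,i)=\esssup_{\ba\in\cA^i_\sigma}J(\ba).
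\]
For a conservative strategy, $J$ is the gain described in the introduction. For other strategies, the mass that is lost earns nothing further. The gain is well defined in $[-\infty,\infty)$ under the following assumption.

\begin{Asmpt}{(I)}
For every $\sigma\in\cT$, almost surely,
\[
u(\sigma):=\max_i\esssup_{\ba\in\cA^i_\sigma}\E_\sigma\Big[L_T\max_j|\xi^j|+\int_\sigma^TL_-\,d\Var F^\ba\Big]<\infty .
\]
\end{Asmpt}

We use three standard operations on strategies.
\begin{itemize}
\item Strategies in $\cA^i_\sigma$ can be pasted along a countable $\cF_\sigma$-measurable partition. Hence each finite essential supremum over $\cA^i_\sigma$ below is almost surely approached within any $\eps>0$ by a single strategy.
\item For $\tau\ge\sigma$, the switches of $\ba$ made at times $\ge\tau$ form a strategy $\ba|_\tau$ starting from $(\tau,a_\tau)$, and $L^\ba=L^\ba_\tau L^{\ba|_\tau}$ on $[\tau,T]$.
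\item The part $\ba|_\tau$ can be replaced by any strategy starting from $(\tau,a_\tau)$.
\end{itemize}

The next notion describes the dynamics in mode $i$ without changing the probability.

\begin{defi}
A semimartingale $X$ has \emph{$i$-drift} $B$ if $B$ is predictable, has finite variation, and $X+[X,N^i]-B$ is a local martingale.
\end{defi}

The drift is unique, is linear in $X$, and commutes with stopping. A predictable finite variation process null at zero is its own drift, because its bracket with $N^i$ is a local martingale \cite[I.4.49]{JS}. The following lemma is proved in Appendix \ref{app:calc}.

\begin{lemma}\label{drift}
\textup{(a)} $X$ has $i$-drift $B$ if and only if
\[
X=X_0+B+\int_0^\cdot Z\,dW+U*(p-\nu^i)
\]
for some predictable $Z,U$ with $\int_0^T|Z_s|^2ds+|U|*\nu^i_T<\infty$ a.s.

\textup{(b)} Let $X\ge0$ be adapted and c\`adl\`ag, and let $G$ be predictable, c\`adl\`ag and increasing. Then $X$ has an $i$-drift $B$ with $B+G$ decreasing if and only if
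\begin{equation}\label{super}
\E_\sigma\Big[L^i_{\sigma,\theta}X_\theta+\int_\sigma^\theta L^i_{\sigma,s-}\,dG_s\Big]\le X_\sigma\qquad\text{for all }\sigma\le\theta\text{ in }\cT .
\end{equation}
\end{lemma}

In a \emph{solution} of \eqref{system}, $Y^i$ is adapted and c\`adl\`ag, $(Z^i,U^i)$ is as in Lemma \ref{drift}(a), and $K^i$ is predictable, c\`adl\`ag, increasing and null at zero. So the equation says that $Y^i_T=\xi^i$ and that $Y^i$ has $i$-drift $-F^i-K^i$. The process $Y^i$ determines $K^i$, $Z^i$ and $U^i*(p-\nu^i)$. If $A$ is continuous, it also determines $U^i$ almost everywhere for $\PP\otimes\nu$. We therefore identify a solution with $Y=(Y^i)_i$. A \emph{solution on $[0,\tau]$} satisfies the drift, obstacle and minimality conditions on $[0,\tau]$, with no prescribed terminal value.

\begin{defi}
A \emph{gauge} is a process $V\ge0$ that has a decreasing $i$-drift, written $-H^i$, for every $i$. It \emph{dominates the rewards} if $|\xi^i|\le V_T$ and $H^i-\Var F^i$ is increasing for every $i$. We write $Y\in\cY_V$ if $\max_i|Y^i|\le\kappa V$ for some constant $\kappa$.
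\end{defi}

Non-negative constants are gauges, and so are sums of gauges. The next result is proved in Appendix \ref{app:gauge}.

\begin{prop}\label{gauge}
Assumption \textup{(I)} holds if and only if some gauge dominates the rewards.
\end{prop}

Finally, suppose that $X^j$ has $j$-drift $B^j$ for each $j$, and let $\ba\in\cA^i_\sigma$. Define $M=0$ on $[0,\sigma]$ and, for $t\ge\sigma$,
\begin{equation}\label{ito}
M_t=L_tX^{a_t}_t-X^i_\sigma-\int_\sigma^tL_-\,dB^\ba-\sum_{n\ge1,\ \theta_n<t}L_{\theta_n}\big(X^{\alpha_n}_{\theta_n}-X^{\alpha_{n-1}}_{\theta_n}\big).
\end{equation}
Then $M$ is a local martingale. Indeed, integration by parts on each $(\theta_n,\theta_{n+1}]$ gives
\[
dM=\sum_j\ind_{\{a=j\}}L_-\big(d(X^j+[X^j,N^j]-B^j)+X^j_-dN^j\big).
\]
In particular, for a gauge $V$ the process $LV+\int_\sigma^\cdot L_-dH^\ba$ is a non-negative local martingale on $[\sigma,T]$. By Fatou's lemma, its \emph{defect}
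\begin{equation}\label{defect}
\delta_V(\ba)=V_\sigma-\E_\sigma\Big[L_TV_T+\int_\sigma^TL_-\,dH^\ba\Big]
\end{equation}
lies in $[0,V_\sigma]$. For $V=1$ it is the lost mass $\delta_1(\ba)=1-\E_\sigma[L_T]$.

\section{Existence of a solution to the system of RBSDE}\label{sec:exist}

We construct a family of solutions, indexed by the price $\lambda$ that the controller receives for each unit of defect.

\begin{teo}\label{exist}
Assume \textup{(K)} and \textup{(C)}, and let the gauge $V$ dominate the rewards. For every $\lambda\in\mathbb R$ the system \eqref{system} has a solution $Y^\lambda$ such that $|Y^{\lambda,i}|\le(1\vee|\lambda|)V$ and
\[
Y^{\lambda,i}_\sigma=\esssup_{\ba\in\cA^i_\sigma}\big(J(\ba)+\lambda\delta_V(\ba)\big),\qquad\sigma\in\cT,\ i\in\cJ .
\]
In particular, under \textup{(K)}, \textup{(C)} and \textup{(I)} the value function solves \eqref{system}.
\end{teo}

We first localize. Call $\tau\in\cT$ \emph{reducing} if, for all $j\ne l$,
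\begin{itemize}
\item $\Var N^j$, $V$ and $C(j,l)$ are bounded by a constant on $[0,\tau)$;
\item $H^j_\tau$ is bounded and $(1+\Delta N^j_\tau)V_\tau$ is integrable.
\end{itemize}
Any smaller stopping time is then reducing. A \emph{reducing sequence} is an increasing sequence of reducing times that is almost surely equal to $T$ eventually.

Reducing sequences exist. The first requirement is met by first passage times, and $H^j$ is locally bounded because it is predictable. Moreover, with the local martingale $M^j=V+[V,N^j]+H^j$,
\[
(1+\Delta N^j)V=V_-+V_-\Delta N^j+\Delta M^j-\Delta H^j,
\]
and the running supremum of the right side is locally integrable.

For a reducing $\tau$ there is a constant $c$ such that, with $\Lambda=c\sum_j(1+\Delta N^j_\tau)$, \emph{every} strategy starting at $\sigma$ satisfies, on $\{\sigma<\tau\}$,
\begin{equation}\label{dom}
L\le c\ \text{ on }[\sigma,\tau),\qquad L_\tau\le\Lambda,\qquad\text{and }\ \E[\Lambda V_\tau]<\infty .
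\end{equation}
This follows from $L\le\exp(\sum_j\Var N^j)$. By dominated convergence,
\begin{equation}\label{Vmart}
V_\sigma=\E_\sigma\Big[L_\tau V_\tau+\int_\sigma^\tau L_-\,dH^\ba\Big]\quad\text{on }\{\sigma<\tau\}.
\end{equation}
Monotone convergence then shows that, along any reducing sequence,
\begin{equation}\label{limit}
\E_\sigma\big[L_{\tau_n}V_{\tau_n}\ind_{\{\tau_n<T\}}\big]\longrightarrow\delta_V(\ba)\quad\text{on }\{\sigma<T\}.
\end{equation}
On $\{\sigma=T\}$ the defect is zero.

Let $Y$ be a solution on $[0,\bar\tau]$, where $\bar\tau\in\cT$, and let $\eps\ge0$. Define $\ba^\eps$ by $(\theta_0,\alpha_0)=(\sigma,i)$ and
\begin{equation}\label{aeps}
\theta_n=\inf\big\{t\in[\theta_{n-1},\bar\tau):\ Y^{\alpha_{n-1}}_t\le S^{\alpha_{n-1}}_t+\eps2^{-n}\big\},\qquad\inf\emptyset=T .
\end{equation}
On $\{\theta_n<T\}$, $\alpha_n$ is the smallest index attaining the maximum in $S^{\alpha_{n-1}}_{\theta_n}$. For an $\cF_\tau$-measurable vector $\chi=(\chi^j)$ put
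\[
J_\tau(\ba;\chi)=\E_\sigma\Big[L_\tau\chi^{a_\tau}+\int_\sigma^\tau L_-\,dF^\ba\Big]-D_\tau(\ba)\quad\text{on }\{\sigma<\tau\}.
\]

\begin{lemma}\label{localverif}
Let $Y\in\cY_V$ be a solution on $[0,\bar\tau]$. Then $\ba^\eps\in\cA^i_\sigma$ for every $\eps\ge0$. If $\tau\le\bar\tau$ is reducing, $\eps>0$ and $\ba\in\cA^i_\sigma$, then
\begin{equation}\label{sandwich}
J_\tau(\ba;Y_\tau)\le Y^i_\sigma\le J_\tau(\ba^\eps;Y_\tau)+\eps\quad\text{on }\{\sigma<\tau\}.
\end{equation}
If the $K^j$ are continuous, this also holds for $\eps=0$.
\end{lemma}

\begin{proof}
By right continuity, the inequality in \eqref{aeps} holds at $\theta_n$ when $\theta_n<T$. Suppose that on some path $\theta_n<T$ for all $n$. The $\theta_n$ are eventually constant or stay strictly below their limit. In both cases $Y^j_{\theta_n}$ and $C_{\theta_n}(j,l)$ have limits $y^j$ and $c(j,l)$. Each switch $j\to l$ made infinitely often satisfies $y^j=y^l-c(j,l)$. These switches contain a cycle, whose limiting cost is zero. By (C), such paths form a null set.

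Apply \eqref{ito} to $Y$ and an arbitrary strategy. For $\sigma\le t\le\tau$,
\[
Y^i_\sigma+M_t+\sum_{n\ge1,\ \theta_n<t}L_{\theta_n}C_{\theta_n}(\alpha_{n-1},\alpha_n)=L_tY^{a_t}_t+\int_\sigma^tL_-\,dF^\ba+R_t,
\]
where
\[
R_t=\int_\sigma^tL_-\,dK^\ba+\sum_{n\ge1,\ \theta_n<t}L_{\theta_n}\big(Y^{\alpha_{n-1}}_{\theta_n}-Y^{\alpha_n}_{\theta_n}+C_{\theta_n}(\alpha_{n-1},\alpha_n)\big)
\]
is non-negative and increasing. Localize $M$ and take $\E_\sigma$. Pass to the limit by monotone convergence for the costs and for $R$, and by \eqref{dom} for the other terms. We obtain
\[
Y^i_\sigma+D_\tau(\ba)=\E_\sigma\Big[L_\tau Y^{a_\tau}_\tau+\int_\sigma^\tau L_-\,dF^\ba\Big]+\E_\sigma[R_\tau].
\]
This gives the first inequality.

For $\ba^\eps$ with $\eps>0$, we have $Y^{\alpha_{n-1}}_--S^{\alpha_{n-1}}_-\ge\eps2^{-n}$ on $(\theta_{n-1},\theta_n\wedge\bar\tau]$. The minimality condition gives $dK^\ba=0$ up to $\bar\tau$. Hence
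\[
\E_\sigma[R_\tau]\le\sum_{n\ge1}\eps2^{-n}\E_\sigma[L_{\theta_n}]\le\eps .
\]
If $K^j$ is continuous, then $dK^j$ has no atoms and is carried by $\{Y^j=S^j\}$. So $R_\tau=0$ for $\ba^0$.
\end{proof}

\begin{prop}\label{local}
Let $\tau$ be reducing and $\kappa\ge1$. Let $\chi$ be $\cF_\tau$-measurable, with $|\chi^i|\le\kappa V_\tau$ and $\chi^i\ge\chi^j-C_\tau(i,j)$. There is a unique solution $Y\in\cY_V$ on $[0,\tau]$ with $Y_\tau=\chi$, and $|Y^i|\le\kappa V$. If $\bar Y$ corresponds to another such terminal value $\bar\chi$, then
\begin{equation}\label{stab}
Y^i_t-\bar Y^i_t\le\E_t\big[\Lambda\max_j(\chi^j-\bar\chi^j)^+\big]\qquad\text{for }t<\tau .
\end{equation}
\end{prop}

\begin{proof}
Let $\cR^i$ be the reflection operator of Proposition \ref{reflect} for the gauge $\kappa V$ and the terminal value $\chi^i$. Define
\[
Y^{i,0}=-\kappa V,\qquad Y^{i,n+1}=\cR^i\Big(\max_{j\ne i}\big(Y^{j,n}-C(i,j)\big)\Big).
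\]
By induction $|Y^{i,n}|\le\kappa V$, and the obstacles are bounded and at most $\kappa V$ on $[0,\tau)$. Since $Y^{i,1}\ge Y^{i,0}$ and $\cR^i$ is monotone, the sequence increases. By Proposition \ref{reflect} its limit $Y$ is c\`adl\`ag. The limiting obstacle $S^i$ is therefore c\`adl\`ag, and the same proposition gives $Y^i=\cR^i(S^i)$. Thus $Y$ is a solution.

Now take the strategy $\ba^\eps$ built from $Y$ with $\sigma=t$. Apply the second inequality of \eqref{sandwich} to $Y$ and the first to $\bar Y$, and subtract. By \eqref{dom} we get \eqref{stab} up to $\eps$. Let $\eps\to0$. Uniqueness follows from \eqref{stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Put $\kappa=1\vee|\lambda|$ and $J^\lambda=J+\lambda\delta_V$, and let $v^\lambda(\sigma,i)$ be the essential supremum in the statement. By domination and \eqref{defect}, the conditional expectation in the definition of $J(\ba)$ has absolute value at most $V_\sigma-\delta_V(\ba)$. Since $D\ge0$, with equality for a constant strategy, $|v^\lambda(\sigma,i)|\le\kappa V_\sigma$.

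Fix a reducing $\tau$ and put $\chi^j=v^\lambda(\tau,j)$. Then $\chi^i\ge\chi^j-C_\tau(i,j)$. On $\{\tau<T\}$ this holds because one may switch at once, and on $\{\tau=T\}$ because $\chi=\xi$. Let $Y$ be the solution on $[0,\tau]$ with terminal value $\chi$. We claim that $Y^i_\sigma=v^\lambda(\sigma,i)$ for all $\sigma\le\tau$.

It suffices to argue on $\{\sigma<\tau\}$. By \eqref{defect} and \eqref{Vmart}, $\delta_V(\ba)=\E_\sigma[L_\tau\delta_V(\ba|_\tau)]$. The tower property therefore gives
\[
J^\lambda(\ba)=\E_\sigma\Big[L_\tau J^\lambda(\ba|_\tau)+\int_\sigma^\tau L_-\,dF^\ba\Big]-D_\tau(\ba).
\]
Hence $J^\lambda(\ba)\le J_\tau(\ba;\chi)\le Y^i_\sigma$. Conversely, choose $\bb^j\in\cA^j_\tau$ with $J^\lambda(\bb^j)\ge\chi^j-\eps$. Let $\ba$ follow $\ba^\eps$ before $\tau$ and continue with $\bb^j$ on $\{a_\tau=j\}$. Then
\[
J^\lambda(\ba)\ge J_\tau(\ba^\eps;\chi)-\eps\ge Y^i_\sigma-2\eps .
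\]
This proves the claim.

By the claim, the solutions obtained along a reducing sequence extend one another. So do their drifts. Together they form a solution on $[0,T]$ with terminal value $\xi$. The last assertion follows from Proposition \ref{gauge} with $\lambda=0$.
\end{proof}

\section{Verification theorem and uniqueness}\label{sec:verif}

We now determine when a solution in $\cY_V$ must be the value function. The answer depends on the modes, the costs and $V$, but not otherwise on the rewards.

\begin{teo}\label{verif}
Assume \textup{(K)} and \textup{(C)}. Fix a gauge $V$, and consider rewards dominated by a multiple of $V$. The following are equivalent.
\begin{itemize}
\item[\textup{(a)}] Every strategy of finite cost has $\delta_V(\ba)=0$.
\item[\textup{(b)}] For all such rewards, \eqref{system} has exactly one solution in $\cY_V$.
\item[\textup{(c)}] For some such rewards, \eqref{system} has at most countably many solutions in $\cY_V$.
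\item[\textup{(d)}] There are a reducing sequence $(\tau_k)$ and processes $\Phi^i\ge0$ such that $\Phi^i$ has a decreasing $i$-drift, $\Phi^j\le\Phi^i+C(i,j)$, and $\Phi^i_{\tau_k}\ge kV_{\tau_k}$ on $\{\tau_k<T\}$, for all $i\ne j$ and all $k$.
\end{itemize}
When they hold, the solution satisfies $Y^i_\sigma=v(\sigma,i)$ for all $\sigma\in\cT$. For $\eps>0$, the strategy \eqref{aeps} with $\bar\tau=T$ has finite cost and $J(\ba^\eps)\ge v(\sigma,i)-\eps$. If in addition $A$, the $F^j$ and the costs are continuous, then the $K^j$ are continuous and $\ba^0$ is optimal.
\end{teo}

Condition (d) is of Khas'minskii type. Each mode has its own Lyapunov process, and these may differ by at most the switching costs. For uncontrolled jump processes, necessary and sufficient Lyapunov conditions are given in \cite{Z}. The idea of building a Lyapunov function from solutions of obstacle problems appears in \cite{MV}.

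\begin{proof}
Multiplying $V$ by a positive constant changes neither (a) nor $\cY_V$. So whenever rewards are fixed, we may assume that $V$ dominates them.

\emph{Step 1: (a) implies (b) and the verification statements.}
Pasting $\ba$ with the constant strategy on $\{D(\ba)=\infty\}$ shows that every strategy has $\delta_V(\ba)=0$ on $\{D(\ba)<\infty\}$. Let $Y$ be a solution with $|Y^j|\le\kappa V$, where $\kappa\ge1$. Let $(\tau_n)$ be a reducing sequence, and argue on $\{\sigma<T\}$. Split the terminal term of $J_{\tau_n}(\ba;Y_{\tau_n})$ over $\{\tau_n=T\}$ and $\{\tau_n<T\}$. Dominated convergence and \eqref{limit} give
\[
J_{\tau_n}(\ba;Y_{\tau_n})\longrightarrow J(\ba)\quad\text{on }\{D(\ba)<\infty\}.
\]
Elsewhere $J(\ba)=-\infty$. So $J(\ba)\le Y^i_\sigma$ by \eqref{sandwich}.

The second inequality in \eqref{sandwich}, together with \eqref{Vmart}, gives
\[
D_{\tau_n}(\ba^\eps)\le2\kappa V_\sigma+\eps .
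\]
Thus $\ba^\eps$ has finite cost, and in the limit $Y^i_\sigma\le J(\ba^\eps)+\eps$. Hence $Y^i_\sigma=v(\sigma,i)$. With Theorem \ref{exist}, this proves (b).

Suppose that $A$, the $F^j$ and the costs are continuous. At a predictable time $\theta$ we then have $\Delta Y^j_\theta=-\Delta K^j_\theta$ for all $j$. If $\Delta K^j_\theta>0$, minimality gives an $l\ne j$ with $Y^j_{\theta-}=Y^l_{\theta-}-C_\theta(j,l)$. The obstacle condition at $\theta$ then yields $\Delta K^l_\theta\ge\Delta K^j_\theta>0$. Iterating produces a cycle of zero cost, which (C) excludes. So the predictable processes $K^j$ are continuous, and the preceding argument applies with $\eps=0$.

\emph{Step 2: (b) implies (c), and (c) implies (a).}
For the first implication take zero rewards. Now suppose that $\ba\in\cA^i_\sigma$ has finite cost and $\PP(\delta_V(\ba)>0)>0$, and take any rewards dominated by $V$. By Theorem \ref{exist}, $Y^{\lambda,i}_\sigma$ increases with $\lambda$, and
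\[
|Y^{\lambda,i}_\sigma-Y^{\lambda',i}_\sigma|\le|\lambda-\lambda'|V_\sigma,\qquad Y^{\lambda,i}_\sigma\ge J(\ba)+\lambda\delta_V(\ba).
\]
The map $\lambda\mapsto\E[\arctan Y^{\lambda,i}_\sigma]$ is therefore continuous and not constant. So there are uncountably many distinct solutions $Y^\lambda$.

\emph{Step 3: (d) implies (a).}
Apply \eqref{ito} to $\Phi$ and use Fatou's lemma. On $\{\sigma<\tau_k\}$,
\[
k\,\E_\sigma\big[L_{\tau_k}V_{\tau_k}\ind_{\{\tau_k<T\}}\big]\le\E_\sigma\big[L_{\tau_k}\Phi^{a_{\tau_k}}_{\tau_k}\big]\le\Phi^i_\sigma+D(\ba).
\]
Divide by $k$ and use \eqref{limit}.

\emph{Step 4: (a) implies (d).}
Fix a reducing sequence $(\tau_n)$ and $k\ge1$. Consider zero rewards and the costs $2^{-k}C$. Condition (a) still holds, so zero is the only solution in $\cY_V$. Let $X^n$ be the solution on $[0,\tau_n]$ with terminal value $V_{\tau_n}\ind_{\{\tau_n<T\}}$ in every mode. By Proposition \ref{local},
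\[
0\le X^{n+1,i}\le X^{n,i}\le V\quad\text{on }[0,\tau_n].
\]
For fixed $l$, the vector $\lim_nX^n_{\tau_l}$ is a terminal value allowed in Proposition \ref{local}. By \eqref{stab}, dominated convergence and Doob's inequality, $X^n$ converges to the corresponding solution, uniformly on $[0,\tau_l]$ in probability. These limits extend one another and form a solution in $\cY_V$ with zero rewards. Hence they vanish.

Extend $X^{n,i}$ by $V$ on $(\tau_n,T]$. The extension has a decreasing $i$-drift and satisfies $X^{n,j}\le X^{n,i}+2^{-k}C(i,j)$. Since $\PP(\tau_l=T)\to1$, it tends to zero uniformly on $[0,T]$ in probability. We can thus choose $n_1<n_2<\cdots$ such that the process $X^{(k)}=X^{n_k}$, built with the costs $2^{-k}C$, satisfies
\[
\PP\Big(\max_i\sup_tX^{(k),i}_t>2^{-k}\Big)\le2^{-k}.
\]
By the Borel--Cantelli lemma, $\Phi=\sum_{k\ge1}X^{(k)}$ converges uniformly almost surely. It is c\`adl\`ag, and $\Phi^j\le\Phi^i+C(i,j)$. By monotone convergence and Lemma \ref{drift}(b), $\Phi^i$ has a decreasing $i$-drift. On $\{\tau_{n_k}<T\}$, the first $k$ terms of the sum equal $V$ at time $\tau_{n_k}$. So (d) holds with the sequence $(\tau_{n_k})$.
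\end{proof}

\begin{rem}
The last assertion can fail when $A$ jumps. Let $T=2$, and let $p$ have a single point at time $1$ with probability $1/2$, and no point otherwise. Take $\rho^1=0$, $\rho^2=2$, $F^1_t=t\wedge1$, $F^2=0$ and $C=1/2$, and let $\xi^1=\xi^2$ be the number of points. Switching from mode $1$ to mode $2$ at time $t<1$ gains $t+1/2$. Being in mode $1$ at time $1$ gains at most $1$. The value $v(0,1)=3/2$ is not attained.
\end{rem}

\section{The martingale criterion and examples}\label{sec:mart}

Condition (N) of the introduction is condition (a) of Theorem \ref{verif} for $V=1$. It also governs a large class of unbounded rewards. Put
\[
G=\sum_j\Var F^j,\qquad\zeta=\max_j|\xi^j|+G_T .
\]
The rewards are \emph{bounded} if $\zeta$ is bounded. They are \emph{of order $r$} if $\esssup_{\ba\in\cA^i_\sigma}\E_\sigma[L^\ba_T\zeta^r]<\infty$ a.s.\ for all $\sigma$ and $i$. We write $Y\in\cY^r$ if $\max_i|Y^i|^r$ is bounded by some gauge.

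\begin{teo}\label{mart}
Under \textup{(K)} and \textup{(C)}, each of the following is equivalent to \textup{(N)}.
\begin{itemize}
\item[\textup{(i)}] For all bounded rewards, \eqref{system} has exactly one bounded solution.
\item[\textup{(ii)}] For some bounded rewards, it has at most countably many bounded solutions.
\item[\textup{(iii)}] For every $r>1$ and all rewards of order $r$, it has exactly one solution in $\cY^r$.
\end{itemize}
In \textup{(i)} and \textup{(iii)} the solution is the value function, and the conclusions of Theorem \ref{verif} on $\ba^\eps$ and $\ba^0$ hold.
\end{teo}

\begin{proof}
Bounded rewards are dominated by the gauge $V=1+\|\zeta\|_\infty-G$, which lies between two positive constants. So $\cY_V$ consists of the bounded families. Along a sequence that is reducing for both $V$ and $1$, \eqref{limit} shows that $\delta_V$ and $\delta_1$ vanish together. By Theorem \ref{verif}, (N), (i) and (ii) are equivalent. Bounded families belong to $\cY^r$, so (iii) implies (ii).

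Assume (N), and let the rewards be of order $r$. Proposition \ref{gauge} provides a gauge $\tilde V$ with $\tilde V_T\ge\zeta^r$. Constant strategies cost nothing, so each mode is conservative, and
\begin{equation}\label{lower}
\tilde V_\sigma\ge\E_\sigma[L^i_{\sigma,T}G_T^r]\ge G_\sigma^r .
\end{equation}
By H\"older's inequality and Lemma \ref{drift}(b), $\tilde V^{1/r}$ is a gauge. Hence
\[
V=1+2\tilde V^{1/r}-G
\]
is a gauge that dominates the rewards, and $1+\tilde V^{1/r}\le V\le1+2\tilde V^{1/r}$. In particular $\cY_V\subset\cY^r$. H\"older's inequality in \eqref{limit} gives
\[
\delta_V(\ba)\le\delta_1(\ba)+2\tilde V_\sigma^{1/r}\delta_1(\ba)^{1-1/r}.
\]
So Theorem \ref{verif} applies to $V$ and gives a solution in $\cY^r$. Given any solution in $\cY^r$, add its gauge to $\tilde V$ and repeat the construction. That solution then lies in $\cY_V$, so it is the value function.
\end{proof}

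\newtheorem{cor}[teo]{Corollary}
\begin{cor}\label{modes}
If $C(i,j)\ge c$ for a constant $c>0$ and all $i\ne j$, then (N) holds if and only if each mode is conservative.
\end{cor}

\begin{proof}
Necessity is clear. Suppose that each mode is conservative and that $\ba$ has finite cost. By induction, $\E_\sigma[L_{\theta_n}]=1$ for all $n$. Hence
\[
\delta_1(\ba)\le\E_\sigma\big[L_{\theta_n}\ind_{\{\theta_n<T\}}\big].
\]
The right sides have sum at most $D(\ba)/c<\infty$ over $n\ge1$. So $\delta_1(\ba)=0$.
\end{proof}

Condition (N) is also necessary for the existence of optimal strategies. The proof is inspired by the link between attainment and weak compactness for risk measures \cite{JST}. We use Simons' inequality \cite[Lemma 2]{S}. It states that if $(f_n)$ is a uniformly bounded sequence of real functions on a set $\mathcal X$, and every combination $\sum_nw_nf_n$ with $w_n\ge0$ and $\sum_nw_n=1$ attains its supremum, then
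\[
\sup_{\mathcal X}\limsup_nf_n\ge\inf\Big\{\sup_{\mathcal X}g:\ g\in\operatorname{conv}\{f_1,f_2,\dots\}\Big\}.
\]

\begin{teo}\label{attain}
Assume \textup{(K)} and \textup{(C)}, let $A$ and the costs be continuous, and let each mode be conservative. Then \textup{(N)} holds if and only if $v(\sigma,i)$ is attained by a strategy for every $(\sigma,i)$ and all bounded rewards with continuous $F^j$.
\end{teo}

\begin{proof}
Under (N), Theorem \ref{mart} gives an optimal strategy. Suppose that (N) fails for $\ba\in\cA^i_\sigma$. After pasting with the constant strategy where $D(\ba)$ is large, we may assume $\E[D(\ba)]<\infty$ and $\E[\delta_1(\ba)]>0$. Choose $\lambda>0$ such that
\[
\gamma:=\lambda\E[\delta_1(\ba)]-\E[D(\ba)]>0 .
\]
Let $(\tau_n)$ be a reducing sequence for $V=1$. On $\mathcal X=\{\bb\in\cA^i_\sigma:\E[D(\bb)]\le\lambda\}$ define
\[
f_n(\bb)=\lambda\E\big[L^\bb_T\ind_{\{\tau_n<T\}}\big]-\E[D(\bb)].
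\]
Then $|f_n|\le\lambda$, and $f_n$ decreases pointwise to a non-positive limit.

Let $\ba_n\in\mathcal X$ be obtained from $\ba$ by deleting the switches made at times $\ge\tau_n$. Since each mode is conservative,
\[
f_n(\ba_n)\ge\lambda\E\big[L^\ba_{\tau_n}\ind_{\{\sigma<\tau_n<T\}}\big]-\E[D(\ba)].
\]
By \eqref{limit}, the right side tends to $\gamma$. A finite convex combination of the $f_k$ dominates $f_n$ for all large $n$, so its supremum is at least $\gamma$. By Simons' inequality, some combination $\sum_nw_nf_n$ does not attain its supremum on $\mathcal X$.

This combination equals $\E[J(\cdot)]$ for the bounded rewards
\[
F^j=0,\qquad\xi^j=\lambda\sum_nw_n\ind_{\{\tau_n<T\}} .
\]
An optimal strategy for these rewards would have $J\ge0$, hence $D\le\lambda$. It would belong to $\mathcal X$ and attain the supremum. So there is none.
\end{proof}

\begin{rem}\label{compare}
Assume \eqref{old}, and choose $q>2$ with $M^{2q}+2q-1\le\eta$. Then $(L^\ba)^{2q}e^{-\eta A}$ is a supermartingale. As in \cite[Lemma 4.2]{CF}, the Cauchy--Schwarz inequality gives
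\[
\E_\sigma[(L^\ba_\theta)^q]\le\E_\sigma[e^{\eta A_T}]^{1/2}\qquad\text{for all }\theta\ge\sigma\text{ in }\cT .
\]
So every strategy is conservative. Put $r=2-2/q>1$. By H\"older's inequality, rewards with $\zeta\in L^2(\PP)$ are of order $r$. The argument for \eqref{lower}, applied to the running supremum of $|Y|$, shows that $Y\in\cY^r$ whenever $\sup_t|Y_t|\in L^2(\PP)$.

The rewards and solutions of \cite{F} have this integrability, and its costs satisfy (C). Theorem \ref{mart} therefore yields the same solution, its uniqueness in a larger class, and the same optimal strategy. We do not reprove the weighted $L^2$ estimates of \cite{F}. Under our general assumptions, we claim only almost sure finiteness for the integrals involving $U$, $Z$ and $K$.
\end{rem}

For birth processes, (N) reduces to a series test. Let $p$ be a standard Poisson process $\Pi$ with jump times $T_n$. Given positive numbers $b^i_n$, put $\rho^i_t=b^i_{\Pi_{t-}}$. Mode $i$ is conservative exactly when $\sum_n1/b^i_n=\infty$, by the classical criterion for birth processes.

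\begin{prop}\label{birth}
In this model let $C_t(i,j)=c_{\Pi_t}$ for $i\ne j$, where $c_n>0$. Then \textup{(N)} holds if and only if, for every sequence of modes $(i_n)_{n\ge0}$,
\begin{equation}\label{series}
\sum_{n\ge0}\frac1{b_n^{i_n}}+\sum_{n\ge1}c_n\ind_{\{i_n\ne i_{n-1}\}}=\infty .
\end{equation}
\end{prop}

\begin{proof}
The times $\tau_n=T_n\wedge T$ form a reducing sequence for $V=1$. Each $L^\ba$ is bounded up to $\tau_n$, so Girsanov's theorem applies up to that time.

Suppose that the sum is finite for some $(i_n)$. Start at time $0$ and use mode $i_n$ on $(T_n,T_{n+1}]$, where $T_0=0$. The expected cost is at most the second sum in \eqref{series}. Let $\epsilon_k$ be independent standard exponential variables. By \eqref{limit},
\[
\delta_1(\ba)=\lim_n\Pr\Big(\sum_{k<n}\epsilon_k/b_k^{i_k}<T\Big)\ge\Pr\Big(\sum_{k\ge0}\epsilon_k/b_k^{i_k}<T\Big).
\]
This probability is positive. Indeed, a sufficiently remote tail of the series is below $T/2$ with positive probability, by Markov's inequality. Independently, so is the remaining finite sum. Thus (N) fails.

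Conversely, assume \eqref{series}. For $n>l$ let $s_{l,n}$ be the minimum, over all sequences of modes, of
\[
\sum_{k=l}^{n-1}\frac1{b_k^{i_k}}+\sum_{k=l+1}^{n-1}c_k\ind_{\{i_k\ne i_{k-1}\}} .
\]
By compactness of $\cJ^{\mathbb N}$, $s_{l,n}\to\infty$ as $n\to\infty$. Let $\ba\in\cA^i_\sigma$. On $\{\Pi_\sigma=l,\ T_n<T\}$ take $i_k=a_{T_{k+1}}$. The first sum is then $\int_\sigma^{\tau_n}d\Pi/\rho^a$. The second is at most the cost paid before $\tau_n$, because $i_k\ne i_{k-1}$ forces a switch in $[T_k,T_{k+1})$. Under $L_{\tau_n}\PP$, the intensity of $\Pi$ on $(\sigma,\tau_n]$ is $\rho^a$. Therefore
\[
s_{l,n}\,\E_\sigma\big[L_{\tau_n}\ind_{\{\tau_n<T\}}\big]\le T+D(\ba)\quad\text{on }\{\Pi_\sigma=l,\ \sigma<T\}.
\]
Letting $n\to\infty$ proves (N).
\end{proof}

\begin{exa}\label{alternate}
Take two modes. Let $b^1_n=(n+1)^2$ and $b^2_n=1$ for even $n$, and exchange the two rates for odd $n$. Both modes are conservative, and their laws are equivalent to $\PP$. The strategy $\ba$ that always uses the faster mode switches at every jump and is not conservative. By Proposition \ref{birth}, bounded solutions are unique if and only if $\sum_nc_n=\infty$. In particular they are unique for every positive constant cost, however small.

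Now take instead the continuous cost
\[
C_t=\exp\Big(-\int_0^t(1+\Pi_s)^2ds\Big),
\]
which satisfies the hypotheses of \cite{F} on costs. For the same strategy,
\[
D(\ba)=\E\int_0^TL_{s-}C_s(1+\Pi_{s-})^2ds=-\E\int_0^TL_-\,dC\le1,
\]
because $LC-\int_0^\cdot L_-dC$ is a non-negative local martingale starting from $1$. So (N) fails, although $A_t=t$ has all exponential moments. The system with zero rewards has uncountably many bounded solutions. By Theorem \ref{attain}, some bounded terminal reward admits no optimal strategy.
\end{exa}

\appendix

\section{Calculus in a single mode}\label{app:calc}

Fix a mode $i$ and write $N=N^i$.

\begin{proof}[Proof of Lemma \ref{drift}(a)]
Let $\mu_t$ be the mark of $p$ at time $t$, and put $\mu_t=\partial$ if there is none. Every optional process is indistinguishable from $h_t(\mu_t)$ for some predictable field $h$ on $E\cup\{\partial\}$. This is clear for predictable processes. For a local martingale $M=M_-+\Delta M$, it follows from the representation property. It therefore holds for $\ind_{[\theta,T]}$, where $\theta$ is any stopping time, since this process is a martingale plus a predictable process. The monotone class theorem gives the general case.

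Let $X$ be a semimartingale. Write $\Delta X_t=h_t(\mu_t)$ and put $U_t(e)=h_t(e)-h_t(\partial)$. The semimartingale $X-U*p$ has the predictable jump process $h(\partial)$, so it is predictable. It is therefore special, and its local martingale part is predictable, hence continuous. By the representation property,
\[
X=X_0+\int_0^\cdot Z\,dW+U*p+B'
\]
with $B'$ predictable and of finite variation. Since $N$ has finite variation, any process of this form satisfies
\[
X+[X,N]=X_0+\int_0^\cdot Z\,dW+[B',N]+(\rho^iU)*p+B' .
\]
Here $[B',N]$ is a local martingale. So $X+[X,N]$ is special if and only if $(\rho^iU)*p$ has locally integrable variation, that is, if and only if $|U|*\nu^i_T<\infty$ a.s. In that case the $i$-drift is $B'+U*\nu^i$. This proves both implications.
\end{proof}

To deal with the zeros of the density, we restart it each time it vanishes. Given $\tau\in\cT$, put
\[
\sigma_0=0,\qquad\sigma_{k+1}=\inf\{t>\sigma_k:\Delta N_t=-1\}\wedge\tau,\qquad L^{(k)}=L^i_{\sigma_k,\cdot}\,.
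\]
Almost surely $\sigma_k=\tau$ for large $k$. Let $\tilde L$ be the stochastic exponential of $N+\sum_{s\le\cdot}\ind_{\{\Delta N_s=-1\}}$. Both $\tilde L$ and $\tilde L_-$ are strictly positive, and
\begin{equation}\label{positive}
L^{(k)}=\tilde L/\tilde L_{\sigma_k}\quad\text{on }[\sigma_k,\sigma_{k+1}).
\end{equation}
Results on supermartingales starting at $\sigma_k$ are applied in the filtration $(\cF_{t\vee\sigma_k})_t$.

\begin{lemma}\label{patch}
Let $G$ be predictable and of finite variation, and let $Y$ be optional on $[0,\tau]$. Suppose that, for each $k$,
\[
X^k=L^{(k)}Y+\int_{\sigma_k}^\cdot L^{(k)}_-\,dG
\]
is a c\`adl\`ag local supermartingale on $[\sigma_k,\sigma_{k+1}]$, with Doob--Meyer increasing process $Q^k$. Then $Y$ is a semimartingale with $i$-drift $-G-K$ on $[0,\tau]$, where $dK=dQ^k/L^{(k)}_-$ on $(\sigma_k,\sigma_{k+1}]$.
\end{lemma}

\begin{proof}
By \eqref{positive}, each $Y\ind_{[\sigma_k,\sigma_{k+1})}$ is a product of semimartingales. The sum of these processes is locally finite. Adding $Y_\tau\ind_{[\tau,T]}$ shows that $Y$ is a semimartingale. On $(\sigma_k,\sigma_{k+1}]$,
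\[
dX^k=L^{(k)}_-\,d(Y+[Y,N]+G)+Y_-\,dL^{(k)} .
\]
Integrate the process $\ind_{(\sigma_k,\sigma_{k+1}]}/L^{(k)}_-$, which is locally bounded by \eqref{positive}, and sum over $k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{drift}(b)]
If $B+G$ is decreasing, \eqref{super} follows from \eqref{ito} for the constant strategy and from Fatou's lemma. Conversely, assume \eqref{super} and take $\tau=T$. On each event $\{X_{\sigma_k}\le n\}$, the process $L^{(k)}X+\int_{\sigma_k}^\cdot L^{(k)}_-dG$ is a supermartingale on $[\sigma_k,T]$. It is thus a local supermartingale, and Lemma \ref{patch} applies.
\end{proof}

\section{The reflected equation in a single mode}

We use two classical results.
\begin{itemize}
\item Let $\Gamma$ be adapted and c\`adl\`ag, with $\E[\sup_t|\Gamma_t|]<\infty$. Its Snell envelope $X$ is a c\`adl\`ag supermartingale of class (D), and its Doob--Meyer increasing process $Q$ satisfies $\int(X_--\Gamma_-)\,dQ=0$. See \cite[Chapter II]{EK}, or \cite[Section 3]{K}.
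\item The limit of an increasing sequence of c\`adl\`ag supermartingales, all dominated in absolute value by one integrable variable, is c\`adl\`ag \cite[VI.18]{DM}.
\end{itemize}

Fix a mode $i$, a gauge $V$ with $H^i-\Var F^i$ increasing, a reducing time $\tau$, and an $\cF_\tau$-measurable variable $\chi$ with $|\chi|\le V_\tau$. An \emph{obstacle} is an adapted c\`adl\`ag process that is bounded and at most $V$ on $[0,\tau)$.

\begin{prop}\label{reflect}
There is an increasing map $\cR^i$ from obstacles to semimartingales on $[0,\tau]$ with the following properties. The process $Y=\cR^i(S)$ satisfies $|Y|\le V$, $Y_\tau=\chi$, and $Y\ge S$ on $[0,\tau)$. It has $i$-drift $-F^i-K$, where $K$ is increasing and $\int_0^\tau(Y_--S_-)\,dK=0$.

If $(S^n)$ is an increasing sequence of obstacles, then $\lim_n\cR^i(S^n)$ is c\`adl\`ag. If moreover $S^n$ converges on $[0,\tau)$ to an obstacle $S$, this limit is $\cR^i(S)$.
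\end{prop}

\begin{proof}
Put $\tilde S=S$ on $[0,\tau)$ and $\tilde S_\tau=\chi$. On the event $\{\sigma_k<\tau\}$, consider the process
\[
\Gamma^k=L^{(k)}\tilde S+\int_{\sigma_k}^\cdot L^{(k)}_-\,dF^i\qquad\text{on }[\sigma_k,\tau].
\]
By \eqref{dom}, it is dominated by an integrable variable. Let $X^k$ be its Snell envelope. Define $Y_\tau=\chi$, and define $Y$ on $[\sigma_k,\sigma_{k+1})$ by
\begin{equation}\label{invert}
X^k=L^{(k)}Y+\int_{\sigma_k}^\cdot L^{(k)}_-\,dF^i .
\end{equation}
This identity also holds at $\sigma_{k+1}$. Indeed, either $\sigma_{k+1}=\tau$, or $L^{(k)}$ vanishes and $\Gamma^k$ is constant from $\sigma_{k+1}$ on. In both cases $X^k=\Gamma^k$ at $\sigma_{k+1}$.

Lemma \ref{patch} gives the drift of $Y$, and $X^k\ge\Gamma^k$ gives $Y\ge S$ on $[0,\tau)$. On $(\sigma_k,\sigma_{k+1}]$ we have $X^k_--\Gamma^k_-=L^{(k)}_-(Y_--S_-)$ with $L^{(k)}_->0$. This gives the minimality condition.

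Dividing \eqref{invert} by $L^{(k)}_\sigma$ on $\{\sigma_k\le\sigma<\sigma_{k+1}\}$ shows that, for $\sigma\le\tau$,
\begin{equation}\label{snell}
Y_\sigma=\esssup_{\sigma\le\theta\le\tau}\E_\sigma\Big[L^i_{\sigma,\theta}\tilde S_\theta+\int_\sigma^\theta L^i_{\sigma,s-}\,dF^i_s\Big].
\end{equation}
So $\cR^i$ is increasing. Inequality \eqref{super} for $V$ and $\Var F^i$ gives $Y\le V$. With $\theta=\tau$ it also gives $Y\ge-V$.

For increasing obstacles $S^n$, the envelopes $X^{k,n}$ increase and have a common integrable bound. Their limit is c\`adl\`ag. By \eqref{invert} and \eqref{positive}, so is $\lim_n\cR^i(S^n)$. The last assertion follows from monotone convergence in \eqref{snell}.
\end{proof}

\section{Construction of a gauge}\label{app:gauge}

We use the following aggregation theorem \cite[Proposition 4.1]{KQR}. Let $x(\sigma)$, $\sigma\in\cT$, be non-negative, integrable and $\cF_\sigma$-measurable, with $x(\sigma)=x(\theta)$ on $\{\sigma=\theta\}$. Suppose that $\E_\sigma[x(\theta)]\le x(\sigma)$ for $\sigma\le\theta$, and that $\E[x(s_n)]\to\E[x(\sigma)]$ whenever $s_n\downarrow\sigma$ in $\cT$. Then there is a c\`adl\`ag supermartingale $X$ with $X_\sigma=x(\sigma)$ for all $\sigma$.

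\begin{proof}[Proof of Proposition \ref{gauge}]
If $V$ dominates the rewards, then $u(\sigma)\le V_\sigma$, because $\delta_V\ge0$.

Conversely, assume (I). By pasting, $u(\sigma)=u(\theta)$ on $\{\sigma=\theta\}$. For $\sigma\le\theta$, a controller may stay in mode $i$ until $\theta$, change mode if necessary, and then follow a strategy that is $\eps$-optimal for $u(\theta)$. Therefore, for every $i$,
\begin{equation}\label{usuper}
\E_\sigma\Big[L^i_{\sigma,\theta}u(\theta)+\int_\sigma^\theta L^i_{\sigma,s-}\,d\Var F^i_s\Big]\le u(\sigma).
\end{equation}

Next let $s_n\downarrow\sigma$ in $\cT$. Take $\ba\in\cA^i_\sigma$, and let $\Theta$ be the variable inside the conditional expectation in (I). Considering $\ba|_{s_n}$ gives
\[
L_{s_n}u(s_n)\ge\E_{s_n}[\Theta]-\int_\sigma^{s_n}L_-\,d\Var F^\ba .
\]
By backward martingale convergence, the right side tends almost surely to $\E_\sigma[\Theta]$. Also $L_{s_n}\to1$. Hence $\liminf_nu(s_n)\ge u(\sigma)$.

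Fix one mode $i$, and take the times $\sigma_k$ of Appendix \ref{app:calc} with $\tau=T$. For $\sigma\ge\sigma_k$ put
\[
x^k(\sigma)=\frac1{1+u(\sigma_k)}\Big(L^{(k)}_\sigma u(\sigma)+\int_{\sigma_k}^\sigma L^{(k)}_-\,d\Var F^i\Big).
\]
By \eqref{usuper}, this family is integrable and has the supermartingale property. By that property, the preceding paragraph and Fatou's lemma, it is right-continuous in expectation. So it is aggregated by a c\`adl\`ag process.

Solving for $u$ on each $[\sigma_k,\sigma_{k+1})$ and using \eqref{positive}, we obtain a c\`adl\`ag process $V$ with $V_T=\max_j|\xi^j|$ and $V_\sigma=u(\sigma)$ for all $\sigma\in\cT$. Since \eqref{usuper} holds for every mode, Lemma \ref{drift}(b) shows that $V$ is a gauge that dominates the rewards.
\end{proof}

\end{document}
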